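# The Price of Stability in Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Difference (TD) learning is efficient but can diverge under nonlinear function approximation. We determine what it costs to remove this instability, over all update rules that process single transitions through the outputs of $p$ networks. The class contains TD, GTD2, TDC and fixed-horizon TD, and no loss function is assumed. We show that a rule is stable for every smooth approximator if and only if it is a *cascade*, in which groups of networks descend their own losses and never influence earlier groups. For horizon $H=1/(1-\gamma)$, every stable rule has condition-number $\exp(\Omega(\sqrt H/p))$, up to a polynomial factor, on a small tabular problem. We then propose Leapfrog TD, a stable rule with $O(\sqrt H\log(1/\epsilon))$ networks and polynomial on-policy sample complexity, and we extend it to off-policy sampling. It follows that $H^{1/2+o(1)}$ networks are necessary and sufficient for stability at polynomial tabular cost, both on-policy and off-policy.

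## 1 Introduction

TD learning (Sutton, 1988) estimates values from single transitions and is fast in the tabular case. Its update is not a gradient (Barnard, 1993), and with a nonlinear approximator it can diverge even on-policy (Tsitsiklis & Van Roy, 1997). The residual gradient algorithm (Baird, 1995) is a true gradient method, but it needs double sampling, that is, two independent successors of each state. Sharifnassab and Sutton (2023) traced its slowness to a condition-number that is quadratic in the horizon $H$. They sought methods that combine the stability of gradient descent with the efficiency of TD.

The usual way to avoid double sampling is to add networks. GTD2 and TDC add one, which estimates the Bellman residual (Sutton et al., 2009; Dai et al., 2017; Ghiassian et al., 2020). Fixed-horizon TD is stable for general approximators, but it uses one network for each step of the horizon (De Asis et al., 2020). This leaves a basic question: how many networks does a rule need in order to be both stable and efficient?

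In this paper, we answer the question up to logarithmic factors. We first characterize the stable rules. A rule may use stopped gradients, saddle-point updates, or nonlinear signals with no objective behind them. Unless it is a cascade of gradient methods, some smooth approximator makes it cycle forever. We then show that a cascade with few networks is exponentially ill-conditioned on a random walk with $O(H^{3/2})$ states. Thus no rule with a bounded number of networks is both stable and efficient.

We then turn to algorithms. Our first algorithm, Leapfrog TD, is a cascade of about $\sqrt H$ networks. With linear features and on-policy data it approximates the TD solution from polynomially many samples. Our second algorithm handles off-policy data by learning its own state weighting over a sequence of growing horizons, and needs only logarithmically many times more networks.

## 2 Background

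A policy in a finite Markov decision process induces a Markov reward process. We write $\mathcal S$ for its states (or state-action pairs) and $P$ for its substochastic transition matrix, whose missing mass is termination. Rewards take finitely many values in $[-1,1]$ and have conditional mean $\bar r$. We fix $\gamma=1-1/H$ for an integer $H\ge4$. The value function is $v=(I-\gamma P)^{-1}\bar r$.

A *problem* is such a process together with a sampling distribution $\mu>0$. A sample is a transition $(S,R,S')$ with $S\sim\mu$. The problem is *on-policy* if $\mu P\le\mu$ entrywise, which covers stationary distributions and normalized episodic visit counts. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

A *network* is any function $f_i:\mathcal S\to\mathbb R^{K_i}$ with its own weights $\mathbf w_i$, taken to be zero at termination. Heads that share weights count as one network, and $K_i$ is unrestricted. Let $y$ and $y'$ list the outputs of all $p$ networks at $S$ and $S'$. A *rule* is an update

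$$\mathbf w_i\leftarrow\mathbf w_i+\alpha\Big(\nabla f_i(S)^T a_i(y,R,y')+\nabla f_i(S')^T b_i(y,R,y')\Big),\qquad i=1,\dots,p. \tag{1}$$

The *signals* $a_i,b_i$ are arbitrary functions that are continuously differentiable in $(y,y')$. They may depend on $\gamma$ and on whether $S'$ is terminal. One designated output is the value estimate. For example:

- TD(0) has $p=1$, $a=R+\gamma y'-y$ and $b=0$.
- GTD2 has $p=2$, $(a_1,b_1)=(y_2,-\gamma y_2)$ and $(a_2,b_2)=(\eta(R+\gamma y_1'-y_1-y_2),0)$, where $\eta>0$ is a ratio of step-sizes.
- Fixed-horizon TD has $a_i=R+\gamma y'_{i-1}-y_i$ and $b_i=0$, with $y_0'=0$.

A *table* $f=(f_1,\dots,f_p)$ lists all outputs at all states. Its expected update $G(f)$ is defined by requiring, for every $\phi$,

$$\langle G_i(f),\phi\rangle=\mathbb E\big[a_i\cdot\phi(S)+b_i\cdot\phi(S')\big]. \tag{2}$$

The mean dynamics of (1) is then

$$\dot{\mathbf w}_i=(\partial f_i/\partial\mathbf w_i)^T\,G_i(f). \tag{3}$$

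**Stability.** A network is *smooth* if it is twice continuously differentiable in its weights, with bounded outputs and bounded first and second derivatives. A rule is *stable* on a class of problems if

$$\frac1\tau\int_0^\tau\|\dot{\mathbf w}\|^2\,dt\to0\qquad\text{as }\tau\to\infty$$

for every problem in the class, all smooth networks, and all initial weights. This is the usual guarantee of gradient descent on a non-convex loss.

**Efficiency.** We measure efficiency in the tabular case. Fix a radius $\rho\ge1$, and let $\mathcal B$ be the set of tables with $\|f_i(s)\|\le\rho$ for all $i$ and $s$. A step-size $\alpha$ is *admissible* if, on such outputs, the stacked signal $\alpha(a,b)$ has norm at most $1$ and is $1/4$-Lipschitz in $(y,y')$. A *sweep* is the map

$$\mathcal T(f)=\mathrm{Proj}_{\mathcal B}\big(f+\alpha G(f)\big).$$

A table is *$\epsilon$-accurate* if its value estimate is within $\epsilon$ of $v$ at every state. For an integer $\kappa\ge2$, consider two conditions.

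- **(C)** Every $f\in\mathcal B$ with $\|\mathcal T(f)-f\|\le1/\kappa$ is $\epsilon$-accurate.
- **(T)** The table $\mathcal T^n(f)$ is $\epsilon$-accurate for every $f\in\mathcal B$ and every $n\ge\kappa$.

Condition (C) bounds the condition-number of a rule that need not have a loss. If it fails, errors of size $1/\kappa$ in the updates can hold the rule at a wrong answer forever. Condition (T) bounds the running time in exact arithmetic.

A rule *solves* a problem to accuracy $\epsilon$ *at cost* $\kappa$ if both conditions hold for some $\rho\le\kappa$ and some admissible $\alpha$. The sweep of TD is a contraction in the maximum norm, so TD solves every problem at cost polynomial in $H$, $1/\min\mu$ and $1/\epsilon$.

## 3 Stable rules are cascades

We call a rule a *cascade* on a class of problems if its networks can be partitioned into ordered levels with the following property. There are constants $\lambda_i>0$ and, for each level, a continuously differentiable loss $\ell(y,R,y')$ that involves only the outputs of that level and of earlier levels. On every problem in the class, each network $i$ of the level satisfies

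$$\lambda_iG_i(f)=-\nabla_{f_i}\,\mathbb E\big[\ell(f(S),R,f(S'))\big]. \tag{4}$$

**Theorem 3.1.** *Consider either the class of all problems or the class of on-policy problems. For any rule, exactly one of the following holds.*

*a) The rule is a cascade on the class, and is stable on it.*

*b) There are a problem in the class and smooth networks, with one weight each, for which (3) has a solution with periodic non-constant outputs and with $\|\dot{\mathbf w}\|$ bounded away from zero. If $p=1$, every solution is of this kind.*

Appendix A contains the proof. It measures the work that the rule does on each network around a closed loop of tables. If some combination of loops gives positive work to every moving network, it can be built into an approximator that cycles. If not, a separating hyperplane supplies the constants $\lambda_i$ of one level, and the argument repeats.

Fixed-horizon TD is a cascade. GTD2 is not, because on a one-state terminating problem it has $G_1=f_2$ and $G_2=\eta(\bar r-f_1-f_2)$. The networks depend on each other, so they must share a level, but their cross derivatives have opposite signs. Hence GTD2 can cycle on-policy for every fixed ratio of step-sizes. TD and TDC are not cascades either, since the update of the value network is not a gradient in its own outputs.

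## 4 Short cascades are ill-conditioned

**Theorem 4.1.** *There is an on-policy problem with at most $4H^{3/2}$ states and uniform $\mu$ on which the following holds. Take any rule with $p$ networks that is stable on on-policy problems, $\epsilon=1/40$, any $\rho\le\kappa$, and any admissible step-size.*

*a) If (C) holds, then $\displaystyle\kappa\ge\frac1{2p}\exp\Big(\frac{\sqrt H}{78\,p}\Big)$.*

*b) If (T) holds, then $\displaystyle\kappa\ge\frac1{18}\exp\Big(\frac{\sqrt H}{78\,p^2}\Big)$.*

Appendix B contains the proof. The problem is a random walk of $H$ steps on about $\sqrt H$ positions, rewarded according to where it ends. The starting position matters for the value, because the walk remembers it for about $H$ steps. However, a random relabeling of the states can erase the position over $k$ steps while changing the law of a transition by only $\exp(-\Omega(k/\sqrt H))$. We use one such relabeling for each network, each over its own window of $H/p$ steps. The result is a table that ignores the starting position and is almost at rest.

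The bounds allow any number of outputs per network, and they hold even for a rule designed for this one problem. With a bounded number of networks, every stable rule needs $\exp(\Omega(\sqrt H))$ sweeps, whereas TD needs polynomially many.

## 5 Our first algorithm: Leapfrog TD

Theorem 4.1 leaves room for a rule with about $\sqrt H$ networks. To find one, we split $I-\gamma P$ into a symmetric part $U$ and a skew part $B$ in $L^2(\mu)$. The part $U$ is the Hessian of a single-transition loss, so a network can invert it by gradient descent. The part $B$ cannot belong to a loss, so each network applies it only to earlier networks.

On-policy, $B$ is at most $\sqrt H$ times larger than $U$. A leapfrog recurrence therefore converges in about $\sqrt H$ steps, and we give one network to each step. The networks represent *midpoints* of the recurrence. This choice makes the joint update strongly monotone, so that errors do not grow exponentially along the cascade.

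> **Algorithm 1: Leapfrog TD**
>
> **Parameters:** step-size $\alpha$, number $p$ of scalar networks, and $h=\sqrt H$.
>
> For each sample $(S,R,S')$, set $x_{-1}=x_0=x'_{-1}=x'_0=0$. Then, for $k=1,\dots,p$:
>
> 1. $x_k=2f_k(S)-x_{k-2}$ and $z_k=f_k(S)+h(x_k-x_{k-2})$. Define $x_k'$ and $z_k'$ likewise from $f_k(S')$.
> 2. $a_k=R+\frac\gamma2(z_k'+x_{k-1}')-z_k$ and $b_k=\frac\gamma2(z_k-x_{k-1})$.
> 3. $\mathbf w_k\leftarrow\mathbf w_k+\alpha\big(a_k\nabla f_k(S)+b_k\nabla f_k(S')\big)$.
>
> The value estimate is $f_p$.

If $z_k$ and $x_{k-1}$ agree at both states, then $a_k$ is a TD error and $b_k=0$. The work per sample is that of $p$ TD updates, up to a constant factor.

**Theorem 5.1.** *Leapfrog TD is a cascade, and is therefore stable on all problems. Let $\epsilon\in(0,1)$ and $p=2+\lceil2\sqrt H\ln(3/\epsilon)\rceil$. The following statements hold on every on-policy problem.*

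*a) For all tables $f$ and $g$,*
$$\langle G(f)-G(g),f-g\rangle\le-\frac1H\sum_{k}\|f_k-g_k\|_\mu^2.$$

*b) If all networks are linear in the same features, the rule has a unique fixed table $f^\ast$ in their span. Moreover $\|f^\ast_p-v_{TD}\|_\mu\le\epsilon H$, where $v_{TD}$ is the TD(0) solution for these features.*

*c) Suppose also that the feature vectors have norm at most $1$, that their second-moment matrix is at least $\lambda_{\min}I$, and that samples are independent. From zero weights and with a suitable constant step-size, $\mathbb E\|f_p-f_p^\ast\|_\mu^2\le\epsilon^2$ after $\mathrm{poly}(H,1/\lambda_{\min},1/\epsilon)$ samples.*

Appendix C contains the proof. As an example, take $\gamma=.999$ and an error of one percent of the largest possible value. Fixed-horizon TD then needs about $4600$ networks, and Leapfrog TD needs $363$.

## 6 Off-policy Leapfrog TD

Off-policy, $U$ can be indefinite and the recurrence can fail. Reweighting the states by their discounted occupancy repairs this. However, computing that occupancy is itself a linear problem with horizon $H$.

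We break this circularity by continuation. The occupancy for one horizon is a good enough weighting for Leapfrog TD to compute the occupancy for a horizon that is longer by a constant factor. Logarithmically many stages therefore reach $H$.

**Theorem 6.1.** *For every $m\in(0,1/2]$ and $\epsilon\in(0,1)$ there is a cascade of $O\big(\sqrt H\log^2(H/(m\epsilon))\big)$ scalar networks that is stable on all problems. It solves every problem with $\min\mu\ge m$ to accuracy $\epsilon$ at cost $\mathrm{poly}(H,1/m,1/\epsilon)$.*

Appendix D gives the rule and the proof. Together with Theorem 4.1(a), this yields our main conclusion.

**Corollary 6.2.** *Fix a sufficiently large constant $C$. Let $p^\ast(H)$ be the least number of networks in a stable rule that solves, to accuracy $1/40$ and at cost $H^C$, every problem with $\min\mu\ge1/(4H^{3/2})$. Then*

$$\Omega\big(\sqrt H/\log H\big)\le p^\ast(H)\le O\big(\sqrt H\log^2H\big).$$

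*The same bounds hold if only on-policy problems are considered.*

## 7 Related works

The spiral of Tsitsiklis and Van Roy (1997) is the model for our cycling approximators. Ollivier (2018) showed that TD is a gradient method on reversible chains, and Brandfonbrener and Bruna (2019) studied how irreversibility causes divergence. These works concern TD itself, whereas Theorem 3.1 classifies all rules. Closed-loop tests for potentials are classical in game theory (Monderer & Shapley, 1996). Letcher (2021) proved a non-convergence theorem for multi-loss optimization.

Earlier negative results on value estimation concern particular objectives or linear features. They include the conditioning of the Bellman error (Sharifnassab & Sutton, 2023), its non-learnability (Sutton & Barto, 2018), conditions on features for convergence (Hutter et al., 2019), and the bias of value-aware model losses (Voelcker et al., 2025). Theorem 4.1 assumes no objective and allows nonlinear signals.

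The closest algorithm to ours is one-step fixed-horizon TD (De Asis et al., 2020), which introduced the use of a hierarchy of predictions for stability. The symmetric part of the TD operator was studied by Liu and Olshevsky (2021). Accelerating a nonsymmetric system through solves with its symmetric part is due to Concus and Golub (1976) and Widlund (1978). Our recurrence is a stationary form of that method, and its energy identity is familiar from leapfrog time-stepping. What we add is its realization as a cascade of single-transition losses with a strongly monotone joint update. The weighting in Section 6 comes from emphatic TD (Sutton et al., 2016) and discounted distribution correction (Gelada & Bellemare, 2019). Our addition there is the continuation scheme that learns it with a short cascade.

## 8 Future works and discussion

We showed that, among rules of the form (1), stability at polynomial tabular cost takes about $\sqrt H$ networks. A stable and efficient method with fewer networks must use something outside (1). Candidates are double sampling, longer trajectories, kernels on pairs of states (Feng et al., 2019), and products of network gradients with auxiliary vectors. The last device appears in nonlinear GTD (Maei et al., 2009) and in the RAN algorithm of Sharifnassab and Sutton (2023).

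Several questions remain. Our lower bounds use worst-case initializations, and their constants are far from optimized. For $p>1$, the cycle in Theorem 3.1 need not be attracting. If only (T) is required, our bounds leave the number of networks between $H^{1/4-o(1)}$ and $H^{1/2+o(1)}$. The off-policy accuracy guarantee concerns expected tabular updates, and we have not bounded its sample complexity. Finally, as for gradient descent, stability does not imply accuracy with a general nonlinear approximator. Experiments with Leapfrog TD on neural networks would therefore be informative.

# Appendices

## A Proof of Theorem 3.1

**Cascades are stable.** Let $L$ be the expected loss of one level, as a function of the weights. For smooth networks, $L$ and its gradient are bounded. By (3) and (4),

$$\frac{dL}{dt}\le-\sum_{i\in\text{level}}\lambda_i\|\dot{\mathbf w}_i\|^2+C\|\dot{\mathbf w}_{\text{earlier}}\|$$

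for a constant $C$, where the last term is absent for the first level. Average over $[0,\tau]$. The left side tends to zero. By induction on levels and the Cauchy-Schwarz inequality, so does the last term. Hence the average of $\|\dot{\mathbf w}_i\|^2$ tends to zero on this level too. In particular, a cascade cannot satisfy (b).

It remains to show that every rule is a cascade or satisfies (b). Let $I$ be a nonempty set of networks. An *$I$-loop* is a problem in the class, together with a smooth $1$-periodic curve $\Gamma$ of tables along which the networks outside $I$ are constant. Its work vector $W(\Gamma)\in\mathbb R^I$ has entries

$$W_i(\Gamma)=\int_0^1\big\langle G_i(\Gamma(u)),\Gamma_i'(u)\big\rangle\,du.$$

Let $\mathcal W_I$ be the linear span of the work vectors of all $I$-loops. We use Gordan's theorem: a subspace of $\mathbb R^I$ either contains a vector with all entries positive, or is orthogonal to a nonzero vector $\lambda\ge0$.

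**Case 1: no $\mathcal W_I$ contains a positive vector.** Start with $I=\{1,\dots,p\}$, and take a nonzero $\lambda\ge0$ orthogonal to $\mathcal W_I$. For every problem and every fixed $f_{I^c}$, the form $\sum_{i\in I}\lambda_i\langle G_i,df_i\rangle$ has zero integral around all loops. It therefore equals $-dL$, where

$$L(f)=-\int_0^1\sum_{i\in I}\lambda_i\big\langle G_i(f_{I^c},uf_I),f_i\big\rangle\,du. \tag{5}$$

By (2), $L$ is the expectation of the single-transition loss

$$\ell=-\int_0^1\sum_{i\in I}\lambda_i\,(a_i\cdot y_i+b_i\cdot y_i')\,du, \tag{6}$$

in which the signals are evaluated with the outputs in $I$ multiplied by $u$. This loss does not depend on the problem.

If $j\in I$ has $\lambda_j=0$, then $L$ does not depend on $f_j$, so we may set these outputs to zero in (6). Thus the support of $\lambda$ is a level that satisfies (4), with $I^c$ as its earlier networks. Remove this level from $I$ and repeat. The rule is a cascade.

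**Case 2: some $\mathcal W_I$ contains a positive vector.** Reversing a loop negates its work. Hence there are $I$-loops $\Gamma^k$, and weights $c_k>0$ summing to one, such that $\sum_kc_kW_i(\Gamma^k)>0$ for all $i\in I$.

Form the disjoint union of $n$ copies of the problem of each $\Gamma^k$. Index the copies by $(k,l)$ with $0\le l<n$, and sample copy $(k,l)$ with probability $c_k/n$. This problem is in the class. Give network $i$ one parameter $\varphi_i$, and let it output $\Gamma^k_i(\varphi_i+l/n)$ on copy $(k,l)$. The networks outside $I$ do not depend on their parameters.

Write $G^k$ for the expected update on the problem of $\Gamma^k$. When $\varphi_i=u$ for all $i\in I$, the expected update of $\varphi_i$ is

$$Q_i(u)=\sum_k\frac{c_k}{n}\sum_{l=0}^{n-1}\Big\langle G_i^k\big(\Gamma^k(u+l/n)\big),\,(\Gamma^k_i)'(u+l/n)\Big\rangle.$$

This Riemann sum tends to $\sum_kc_kW_i(\Gamma^k)$ uniformly in $u$. Fix $n$ so large that every $Q_i$ with $i\in I$ is positive. Each $Q_i$ is periodic and continuously differentiable.

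It remains to synchronize the networks. For $i\in I$, use the weight $w_i=\int_0^{\varphi_i}Q_i(u)^{1/2}\,du$, which gives a smooth network. When all these $\varphi_i$ equal $u$, the dynamics (3) gives $\dot w_i=Q_i(u)^{1/2}$, and therefore $\dot\varphi_i=1$. So $\varphi_i(t)=t$ is a solution. Its outputs are periodic, and they are non-constant because the work is positive. Also $\dot w_i\ge\min_uQ_i(u)^{1/2}>0$. If $p=1$, no synchronization is needed and every solution behaves this way. ∎

## B Proof of Theorem 4.1

### B.1 The problem

Let $N=\lceil2\sqrt H\rceil\le3\sqrt H$. The states are the pairs $(t,x)$ with layer $t\in\{0,\dots,H\}$ and position $x\in\{1,\dots,N\}$. From $(t,x)$ with $t<H$, the process moves to layer $t+1$ with reward zero. The position changes by $-1$, $0$ or $1$ with equal probabilities, and a move out of range leaves it unchanged. From $(H,x)$ the process terminates with reward $c(x)=\cos(\pi(x-\frac12)/N)$. The uniform distribution is on-policy, and there are at most $4H^{3/2}$ states.

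The function $c$ is an eigenvector of the walk, with eigenvalue

$$\xi=\frac{1+2\cos(\pi/N)}3\ge1-\frac{\pi^2}{3N^2}\ge\gamma.$$

Hence $v(0,x)=(\gamma\xi)^Hc(x)$, and $v(0,1)=-v(0,N)\ge\gamma^{2H}\cos(\pi/8)>1/20$. A table that is constant on layer $0$ is therefore at distance more than $1/40$ from every $1/40$-accurate table.

### B.2 A random relabeling

Let $\psi$ be the law of one step $(X,X')$ of the walk from a uniform position. Both of its marginals are uniform, and $\psi(x,x')\ge1/(3N)$ whenever $|x-x'|\le1$.

**Lemma B.1.** *Let $0\le t_0<t_1\le H$. There are random maps $\pi_t$ of the positions, independent of $(X,X')$, with the following properties. The map $\pi_t$ is constant for $t\le t_0$ and is the identity for $t\ge t_1$. For every $t$, the law of $(\pi_t(X),\pi_{t+1}(X'))$ is within total variation distance $(8/9)^{\lfloor(t_1-t_0)/N\rfloor}$ of $\psi$.*

*Proof.* Let $C_j^z(x)$ be the point of $[z-j,z+j]$ nearest to $x$. Then $C_0^z\equiv z$, and $C_j^z$ is the identity for $j\ge N$. For an independent uniform position $Z$, let $\psi_j$ be the law of $(C_j^Z(X),C_{j+1}^Z(X'))$.

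The two coordinates of this pair differ by at most one. The first coordinate is one of $X$, $Z-j$ and $Z+j$, so it takes any given value with probability at most $3/N$. Consequently $\psi_j\le9\psi$, and

$$\chi_j=(9\psi-\psi_j)/8$$

is a probability law. The second marginal of $\chi_j$ equals the first marginal of $\chi_{j+1}$. The first marginal of $\chi_0$ and the second marginal of $\chi_{N-1}$ are uniform. Hence there is a Markov chain $(Y_t)$ such that $(Y_t,Y_{t+1})$ has law $\psi$ for $t<t_0$, and law $\chi_{(t-t_0)\bmod N}$ for $t\ge t_0$.

Take an independent integer $J\ge0$ with $\Pr(J\ge b)=(8/9)^b$. Put $t^\ast=t_0+JN$ and $Z=Y_{t^\ast}$, which is uniform given $J$. Define $\tilde\pi_t\equiv Y_t$ for $t\le t^\ast$, and $\tilde\pi_t=C^Z_{t-t^\ast}$ for $t\ge t^\ast$.

Consider a step $t=t_0+bN+j$ with $b\ge0$ and $0\le j<N$. The pair $(\tilde\pi_t(X),\tilde\pi_{t+1}(X'))$ has law $\psi$ if $J<b$, law $\psi_j$ if $J=b$, and law $\chi_j$ if $J>b$. Since

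$$\Pr(J=b)\,\psi_j+\Pr(J>b)\,\chi_j=\Pr(J\ge b)\Big(\tfrac19\psi_j+\tfrac89\chi_j\Big)=\Pr(J\ge b)\,\psi,$$

its unconditional law is exactly $\psi$. The same holds for $t<t_0$.

Finally, let $\pi_t=\tilde\pi_t$ for $t<t_1$, and let $\pi_t$ be the identity for $t\ge t_1$. This alters the law only at the step $t=t_1-1$. There the pair changes only if $\tilde\pi_{t_1}$ is not the identity, which requires $J\ge\lfloor(t_1-t_0)/N\rfloor$. ∎

For a table $f$ we write $(f\circ\pi)(t,x)=f(t,\pi_t(x))$.

### B.3 A wrong table that is almost at rest

We may assume $p\le H$, since otherwise both bounds are trivial. Absorb $\alpha$ into the signals. By (2), $G$ is then $1/2$-Lipschitz on $\mathcal B$.

By Theorem 3.1 the rule is a cascade. Number the networks level by level, with $\lambda_i$ non-increasing inside each level. Let $I_i$ consist of $i$ and the later networks of its level, and let $L_i$ be the expected loss of that level divided by $\lambda_i$. Then

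$$\nabla_{f_j}L_i=-\theta_jG_j\quad\text{for }j\in I_i,\qquad\text{where }\theta_j=\lambda_j/\lambda_i\le1.$$

Up to a term that does not depend on $f_{I_i}$, the function $L_i$ is given by (5) and (6), with $I_i$ and $\theta$ in place of $I$ and $\lambda$, and with later levels set to zero. By admissibility, this single-transition loss is at most $\sqrt{2p}\,\rho$ in absolute value on $\mathcal B$. Put

$$t_i=H-i\lfloor H/p\rfloor,\qquad \eta=(8/9)^{\lfloor H/(pN)\rfloor}\le\tfrac98e^{-\sqrt H/(26p)},\qquad\delta=3p\rho\eta.$$

We construct $g_1,\dots,g_p$ in order, so that $g_i$ does not depend on the position in layers $t\le t_i$. Given $g_{<i}$, let $u$ minimize $L_i(g_{<i},\cdot)$ over $\mathcal B$ in the variables $f_{I_i}$. Apply Lemma B.1 to the window $[t_i,t_{i-1}]$.

The relabeling is the identity wherever $g_{<i}$ depends on the position, so $g_{<i}\circ\pi=g_{<i}$. It is also the identity on layer $H$, where the only nonzero rewards occur. Therefore

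$$\mathbb E_\pi L_i(g_{<i},u\circ\pi)\le L_i(g_{<i},u)+2\sqrt{2p}\,\rho\eta\le L_i(g_{<i},u)+\delta.$$

Choose a realization $\tilde u=u\circ\pi$ that satisfies this bound, and set $g_i=\tilde u_i$. The final table $g$ lies in $\mathcal B$ and is constant on layer $0$.

Let $e_i=L_i(g)-\min L_i(g_{<i},\cdot)$. If $i$ is last in its level, then $e_i\le\delta$. Otherwise $L_i=(\lambda_{i+1}/\lambda_i)L_{i+1}$, and so

$$L_i(g)-L_i(g_{<i},\tilde u)=\frac{\lambda_{i+1}}{\lambda_i}\Big(L_{i+1}(g)-L_{i+1}(g_{\le i},\tilde u_{>i})\Big)\le e_{i+1}.$$

This gives $e_i\le\delta+e_{i+1}$. Hence

$$e_i\le p\delta\qquad\text{for all }i. \tag{7}$$

### B.4 Proof of Part (a)

Let $d=\mathcal T(g)-g$. The set $\mathcal B$ is a product of convex sets over the networks, so the projection gives $\langle G_i(g),d_i\rangle\ge\|d_i\|^2$. Moving network $i$ alone by $d_i$ therefore lowers $L_i$ by at least $\frac34\|d_i\|^2$. By (7),

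$$\|d\|^2\le\tfrac43p^2\delta=4p^3\rho\eta\le\tfrac92p^3\kappa\,e^{-\sqrt H/(26p)}.$$

The table $g$ is not accurate, so (C) requires $\|d\|>1/\kappa$. Thus $\kappa^3\ge e^{\sqrt H/(26p)}/(8p^3)$, which proves Part (a).

### B.5 Proof of Part (b)

Let $f^n=\mathcal T^n(g)$ and $d^n=f^{n+1}-f^n$. Define $D_0=0$ and

$$D_i=\max_{n\le\kappa}\sum_{j\le i}\|f_j^n-g_j\|^2.$$

Fix $i$, and let $\Phi_n=L_i(g_{<i},f^n_{I_i})$.

Let $\Theta=\mathrm{diag}(\theta_j)$. The Hessian $M$ of $L_i$ in the variables $f_{I_i}$ is symmetric. The matrix $\Theta^{-1}M$ is a block of the Jacobian of $-G$, so it has norm at most $1/2$. The symmetric matrix $\Theta^{-1/2}M\Theta^{-1/2}$ is similar to it, and therefore $M\preceq\Theta/2$.

Let $\Delta=G(g_{<i},f^n_{\ge i})-G(f^n)$, so that $\|\Delta\|^2\le D_{i-1}/4$. Taylor's formula and the projection inequality give, for $n<\kappa$,

$$\Phi_{n+1}-\Phi_n\le\sum_{j\in I_i}\theta_j\Big(-\tfrac34\|d_j^n\|^2+\|\Delta_j\|\,\|d_j^n\|\Big)\le-\tfrac12\|d_i^n\|^2+\tfrac14D_{i-1}.$$

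By (7), $\Phi_0-\Phi_\kappa\le p\delta$. Summing over $n$, we obtain

$$\sum_{n<\kappa}\|d_i^n\|^2\le2p\delta+\kappa D_{i-1}/2.$$

The Cauchy-Schwarz inequality and $\kappa\ge2$ now yield

$$D_i\le D_{i-1}+2p\delta\kappa+\kappa^2D_{i-1}/2\le\kappa^2(D_{i-1}+p\delta).$$

Hence $D_p\le p^2\delta\kappa^{2p}\le3p^3\eta\,\kappa^{2p+1}$. Condition (T) requires $D_p\ge1/1600$, and therefore

$$\kappa^{2p+1}\ge e^{\sqrt H/(26p)}/(5400p^3).$$

Part (b) follows, because $2p+1\le3p$ and $(5400p^3)^{1/(2p+1)}\le18$. ∎

## C Proof of Theorem 5.1

We state the recurrence for a general operator, since Appendix D uses it again.

**Lemma C.1.** *Let $h\ge2$. Let $Q$ be an operator on a finite-dimensional real inner product space with norm $|\cdot|$, whose operator norm is at most $1-h^{-2}$. Put $U=I-(Q+Q^\ast)/2$ and $B=(Q^\ast-Q)/2$, and let $u=(I-Q)^{-1}d$ for a vector $d$. Given vectors $f_1,\dots,f_p$, define $x_k$ and $z_k$ as in Algorithm 1, and let*

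$$\Psi_k(f)=d-Uz_k-Bx_{k-1}.$$

*i) For all $f$ and $g$, $\ \sum_k\langle\Psi_k(f)-\Psi_k(g),f_k-g_k\rangle\le-h^{-2}\sum_k|f_k-g_k|^2$.*

*ii) The unique zero $f^\ast$ of $\Psi$ satisfies $|f_k^\ast-u|\le3h^2|d|\,e^{-(k-2)/(2h)}$ for every $k$.*

*Proof.* We have $U\succeq h^{-2}I$. Write $\langle x,y\rangle_U=\langle x,Uy\rangle$, with norm $|\cdot|_U$. For a complex unit vector $\zeta$, the number $\langle\zeta,(I-Q)\zeta\rangle$ lies in the disc with center $1$ and radius $1-h^{-2}$. Its imaginary part is therefore at most $h$ times its real part in absolute value. It follows that $Z=U^{-1}B$, which is skew for $\langle\cdot,\cdot\rangle_U$, has norm at most $h$ in $|\cdot|_U$.

For (i), $\Psi$ is affine, so we may take $d=0$ and $g=0$. Since $f_k=(x_k+x_{k-2})/2$ and $B$ is skew, the sums telescope:

$$\sum_k\langle f_k,Uz_k+Bx_{k-1}\rangle=\sum_k|f_k|_U^2+\frac h2\big(|x_p|_U^2+|x_{p-1}|_U^2\big)+\frac12\langle x_p,Zx_{p-1}\rangle_U.$$

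The last two terms have a non-negative sum. This proves (i), and hence also the existence and uniqueness of $f^\ast$.

For (ii), let $e_k=x_k-u$ at $f^\ast$, for $k\ge-1$. Put $q=(2h-1)/(2h+1)$, so that $3/5\le q\le e^{-1/h}$. Since $d=(U+B)u$, the equation $\Psi_k=0$ reads

$$e_k+(1-q)Ze_{k-1}=q\,e_{k-2}.$$

Define $E_k=|e_k|_U^2+q|e_{k-1}|_U^2+(1-q)\langle e_k,Ze_{k-1}\rangle_U$. Using the recurrence twice, and then the skewness of $Z$, we get

$$E_k=q\langle e_k,e_{k-2}\rangle_U+q|e_{k-1}|_U^2=qE_{k-1}.$$

Because $(1-q)h\le1$ and $q\ge3/5$, we have $E_k\ge|e_k|_U^2/4$. Moreover,

$$E_0=(1+q)|u|_U^2\le2\langle u,d\rangle\le2h^2|d|^2.$$

Thus $|e_k|^2\le8h^4q^k|d|^2$ for $k\ge0$, and this also holds for $e_{-1}=-u$. Since $f_k^\ast-u=(e_k+e_{k-2})/2$, statement (ii) follows. ∎

**The cascade property.** In Algorithm 1, $z_k=(1+2h)y_k-2hx_{k-2}$, and both $x_{k-1}$ and $x_{k-2}$ involve only earlier networks. Hence $(a_k,b_k)$ is the negative gradient, in $(y_k,y_k')$, of

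$$(h+\tfrac12)\,y_k(y_k-\gamma y_k')$$

plus a linear function of $(y_k,y_k')$ whose coefficients depend on $R$ and on earlier networks. So the rule is a cascade with one network per level.

**Parts (a) and (b).** Jensen's inequality shows that, for any positive measure $\nu$,

$$\nu P\le e^c\nu\quad\Longrightarrow\quad\|P\|_{L^2(\nu)}\le e^{c/2}. \tag{8}$$

On-policy, $Q=\gamma P$ therefore has norm at most $1-1/H$ in $L^2(\mu)$. Expanding $U$ and $B$ gives

$$\langle\Psi_k,\phi\rangle=\Big\langle d-z_k+\tfrac12Q(z_k+x_{k-1}),\,\phi\Big\rangle+\tfrac12\big\langle z_k-x_{k-1},\,Q\phi\big\rangle. \tag{9}$$

With $d=\bar r$, this is exactly (2) for Algorithm 1. Part (a) is then Lemma C.1(i).

For Part (b), let $\Pi$ be the orthogonal projection onto the span of the features. Apply the lemma on this span, with $Q=\gamma\Pi P$ and $d=\Pi\bar r$. Then $u=v_{TD}$ and $|d|\le1$, so Lemma C.1(ii) gives the claim.

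**Part (c).** The update of the stacked weights has the form $\alpha(\mathbf c_t-A_t\mathbf w)$, where $\|\mathbf c_t\|\le\sqrt p$ and $\|A_t\|\le\Lambda=O(p\sqrt H)$. By Part (a), the symmetric part of $\mathbb E A_t$ is at least $\sigma I$, where $\sigma=\lambda_{\min}/H$. In particular, the fixed point satisfies $\|\mathbf w^\ast\|\le\sqrt p/\sigma$. For $\alpha\le\sigma/(2\Lambda^2)$, expanding the square gives

$$\mathbb E\|\mathbf w_{t+1}-\mathbf w^\ast\|^2\le(1-\alpha\sigma)\,\mathbb E\|\mathbf w_t-\mathbf w^\ast\|^2+2\alpha^2s^2,\qquad s=\sqrt p+\Lambda\|\mathbf w^\ast\|.$$

Take $\alpha=\min\{\sigma/(2\Lambda^2),\ \sigma\epsilon^2/(4s^2)\}$. The mean square error is then at most $\epsilon^2$ after polynomially many steps. ∎

## D Proof of Theorem 6.1

Throughout this appendix, "polynomial" means polynomial in $H$, $1/m$ and $1/\epsilon$. There are at most $1/m$ states.

**Adequate weightings.** Call a function $\omega$ on the states *$c$-adequate* if $1/2\le\omega\le3H/m$ and the measure $\nu=\omega\mu$ satisfies $\nu P\le e^c\nu$. Let $c_j=(7/8)^j\ln(1/m)$, and let $J$ be the first index with $c_J\le1/H$. Then $J=O(\log(H/m))$. The constant $\omega_0=1$ is $c_0$-adequate, because $\mu P\le1\le\mu/m$.

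For $j<J$, define

$$\gamma_j=e^{-3c_j/4},\qquad\nu_j^\ast=\mu(I-\gamma_jP)^{-1},\qquad\omega_j^\ast=\nu_j^\ast/\mu.$$

Since $c_j>1/H$, we have $1-\gamma_j\ge1/(2H)$, and so $1\le\omega_j^\ast\le2H/m$. Also $\nu_j^\ast P=(\nu_j^\ast-\mu)/\gamma_j\le e^{3c_j/4}\nu_j^\ast$. Put $\delta=1/(32H)$, so that $(1+\delta)/(1-\delta)\le e^{4\delta}\le e^{c_j/8}$. It follows that

$$\max_s|\omega(s)-\omega_j^\ast(s)|\le\delta\quad\Longrightarrow\quad\omega\text{ is }c_{j+1}\text{-adequate}. \tag{10}$$

**The rule.** Stage $j<J$ has a block of $n$ networks $f_1,\dots,f_n$. It computes $x_k$ and $z_k$ as in Algorithm 1 with $h=\sqrt{8H}$, and uses the signals

$$a_k=1+\omega_j(S)\Big(\frac{\gamma_j}2(z_k'-x_{k-1}')-z_k\Big),\qquad b_k=\omega_j(S)\,\frac{\gamma_j}2\,(z_k+x_{k-1}).$$

This block is followed by a block with the single network $\omega_{j+1}$, whose signals are

$$a=\omega_j(S)f_n(S)-\omega_{j+1}(S),\qquad b=0.$$

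The final stage is Algorithm 1 with $n$ networks and $h=\sqrt{8H}$, with its signals multiplied by $\omega_J(S)$. Its last network is the value estimate.

As in Appendix C, each signal is the negative gradient of a loss in the network's own outputs, with coefficients that depend only on earlier networks. So the rule is a cascade on all problems, and it is stable by Theorem 3.1.

**One stage.** Freeze $\omega_j$ at any $c_j$-adequate table, and work in $L^2(\nu)$ with $\nu=\omega_j\mu$.

- For $j<J$, equation (9) shows that the block has the update of Lemma C.1 with $Q=\gamma_jP^\ast$ and $d=1/\omega_j$. By (8), $Q$ has norm at most $e^{-c_j/4}\le1-1/(8H)$. The equation $u-Qu=d$ says that $u\nu-\gamma_j(u\nu)P=\mu$. Hence $\omega_ju=\omega_j^\ast$, whichever adequate $\omega_j$ was used.
- For $j=J$, the block has the update of Lemma C.1 with $Q=\gamma P$ and $d=\bar r$. Here $Q$ has norm at most $e^{-1/(2H)}\le1-1/(8H)$, and $u=v$.

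The norm of $L^2(\nu)$ is equivalent to the Euclidean norm up to polynomial factors. By Lemma C.1(ii), some $n=O(\sqrt H\log(H/(m\epsilon)))$ therefore has the following effect. At the zero of the block, $\omega_jf_n$ is within $\delta/4$ of $\omega_j^\ast$ at every state if $j<J$, and $f_n$ is within $\epsilon/2$ of $v$ at every state if $j=J$. All entries of the zero are polynomially bounded. The total number of networks is at most $(J+1)(n+1)$, as claimed.

Choose a polynomial $\rho$ that exceeds these bounds and $3H/m$. The signals have degree at most two in the outputs, so their norms and Lipschitz constants on $\mathcal B$ are polynomial. By Lemma C.1(i), a block with a frozen adequate weighting is strongly monotone, with inverse-polynomial modulus. The same is true of each network $\omega_{j+1}$ when its inputs are frozen.

Consequently, there is an admissible inverse-polynomial step-size for which the sweep of each such block is a $(1-\beta)$-contraction, with $\beta$ inverse-polynomial. The fixed point of this contraction is the zero of the block whenever that zero lies in $\mathcal B$.

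**Condition (C).** Suppose that $\|\mathcal T(f)-f\|\le1/\kappa$, and that $\omega_j$ is $c_j$-adequate. By contraction, the block of stage $j$ is within $1/(\beta\kappa)$ of its zero. For $j<J$ and a large enough polynomial $\kappa$, the product $\omega_jf_n$ is then within $\delta/2$ of $\omega_j^\ast$. The network $\omega_{j+1}$ is within $1/(\beta\kappa)\le\delta/2$ of this product, so it is $c_{j+1}$-adequate by (10).

The same $\kappa$ works at every stage, because the target $\omega_j^\ast$ does not depend on the errors of earlier stages. By induction, $\omega_J$ is $c_J$-adequate. The value estimate is then within $\epsilon/2+1/(\beta\kappa)\le\epsilon$ of $v$.

**Condition (T).** The same induction, with exact zeros, produces a fixed point $f^\ast$ of $\mathcal T$ whose weightings are adequate and which is $\epsilon/2$-accurate. Let $e_l(t)$ be the distance of block $l$ from $f^\ast$ after $t$ sweeps, for $l=1,\dots,2J+1$. Compare its sweep with the one in which all earlier blocks are frozen at $f^\ast$. This gives

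$$e_l(t+1)\le(1-\beta)\,e_l(t)+\sum_{l'<l}e_{l'}(t).$$

Therefore $\sum_l(\beta/4)^le_l(t)$ shrinks by a factor of at most $1-\beta/2$ in each sweep. The initial distances are polynomial. The table is thus $\epsilon$-accurate from some time $O\big(\beta^{-1}J\log(H/(m\epsilon))\big)$ onward, which is polynomial. ∎
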